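\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\title{A Sharp Network-Independent Critical Mass for Sustainable Transitions in Coupled Adoption-Opinion Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A society that could sustain a green technology may still be trapped at low adoption. We ask how many adopters must be protected from dissatisfaction to remove the trap in the adoption-opinion model of Alutto, Bellotti, Dabbene and Ravazzi. The worst-case answer is exactly $2/27$ of the population, about $7.4\%$. We allow arbitrary contact and social networks, heterogeneous rates, and opinion feedback of any strength. We assume that the opinion layer is stable with a positive baseline, that the transition rates of each community are positive and sum to at most $1/4$ per step, and that each community initially sees some adopter. Retaining $2/27$ of each community then eventually keeps every community above its adoption level in every uncontrolled equilibrium. If there is an uncontrolled equilibrium at which every community sees a majority of adopters, a sufficiently slow phase-out of the support leads to that equilibrium permanently. For every smaller budget there are societies in which all policies fail, even with full information and unrestricted opinion campaigns. The successful policy uses no knowledge of the networks or the rates.
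\end{abstract}

\section{Introduction}
Technologies such as electric vehicles are adopted more readily when public opinion is favorable, and opinion becomes favorable when adoption is visible. This feedback can hold a population at low adoption even though high adoption would sustain itself. A policymaker then needs to know how large an intervention is enough and whether it can ever be withdrawn. The answer should depend as little as possible on influence networks and behavioral rates, which are hard to measure.

In the literature on social tipping, the first question concerns the \emph{critical mass} of a committed minority. Inflexible agents were studied under local majority rules in \cite{Galam}. A critical fraction near $10\%$ was found for the binary agreement model in \cite{Xie}, and one near $25\%$ was observed in experiments \cite{Centola}. The value changes considerably with the interaction rules and parameters \cite{Iacopini,Everall}. Bounds valid on all graphs are known for irreversible threshold processes, which are monotone \cite{Ackerman}. For coevolving actions and opinions, the controller in \cite{Raineri} selects target nodes on a given network and releases them over time.

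A second line of work couples epidemic-type adoption to the Friedkin-Johnsen opinion model \cite{FJ} and lets adopters become dissatisfied \cite{Source,MPC,Predictive}. In \cite{Source}, communities are defined by mobility and age, and several allocation rules are simulated on a population calibrated from survey data. Reducing dissatisfaction performs much better there than shaping opinions. The theory available for these models does not cover the escape from a low-adoption trap. Convergence to positive adoption is obtained in \cite{Source,Predictive} under a supercritical reproduction number together with a contraction condition, and in the multi-technology model of \cite{MATE} under weak feedback. One obstacle is that the dissatisfied compartment destroys monotonicity, as it does in the network SIRS model \cite{Gatti}.

\subsection{Our contribution}
We determine the worst-case critical mass for the model of \cite{Source}, extended to an arbitrary contact network. We use the dissatisfaction control of \cite{Source}, but measure its cost by the number of adopters supported. Under Assumption~\ref{ass} (a stable opinion layer with positive baseline, and positive rates summing to at most $1/4$), we prove the following.
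\begin{itemize}
\item If every community initially sees some adopter, retaining $2/27$ of each community lifts all communities above all uncontrolled equilibria (Theorem~\ref{th:lift}).
\item An equilibrium at which every community sees a majority of adopters is the only such equilibrium and is locally exponentially stable. Every trajectory whose exposures have lower limits above one half converges to it (Theorem~\ref{th:major}).
\item When the uncontrolled model has such an equilibrium, the support can be slowly reduced to zero and the transition is permanent (Theorem~\ref{th:ramp}).
\item The constants $2/27$ and $1/2$ are optimal. Moreover, opinion campaigns and partial reductions of the dismissal rate offer no comparable guarantee (Theorem~\ref{th:sharp}).
\end{itemize}
No condition is imposed on the reproduction number or on the strength of the feedback.

Comparing a trajectory with multiples of an equilibrium is classical for monotone epidemic models \cite{LY}, and closing a loop through lower and upper limits is a standard small-gain argument \cite{AS}. The new ingredients are estimates of the failure of monotonicity that are accurate enough to lose nothing in either constant.

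\subsection{Outline}
Section~\ref{sec:model} describes the model and the policy. Section~\ref{sec:main} states the guarantees, and Section~\ref{sec:comp} shows that no other strategy improves on them in the worst case. Section~\ref{sec:concl} concludes. The theorems are proved in the Appendix.

\subsection{Notation}
The all-one and all-zero vectors are $\one$ and $\zero$, the spectral radius is $\rho(\cdot)$, and $y_+=\max\{y,0\}$. Vector inequalities, including strict ones, hold in every entry. For a bounded sequence $y(t)$, we write $\underline y$ and $\overline y$ for its entrywise lower and upper limits, and $\osc y=\overline y-\underline y$.

\section{Model description}\label{sec:model}

\subsection{Adoption dynamics}
There are $n$ communities, with population shares $f_i>0$ summing to one. Within community $i$, the nonnegative fractions $s_i,a_i,d_i$ of susceptible, adopting and dissatisfied individuals sum to one. Given a row-stochastic contact matrix $C$, the \emph{exposure} vector is $\theta(t)=Ca(t)$. With opinions $x_i(t)\in[0,1]$, put
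\[
p_i(t)=\beta_i x_i(t)\theta_i(t),\qquad q_i(t)=\gamma_i x_i(t).
\]
The compartments evolve according to
\begin{equation}\label{eq:adopt}
\begin{aligned}
s_i(t+1)&=s_i(t)-p_i(t)s_i(t)+q_i(t)d_i(t),\\
a_i(t+1)&=a_i(t)+p_i(t)s_i(t)-\delta_i(1-u_i(t))a_i(t),\\
d_i(t+1)&=d_i(t)-q_i(t)d_i(t)+\delta_i(1-u_i(t))a_i(t),
\end{aligned}
\end{equation}
where $u_i(t)\in[0,1]$ is the dissatisfaction control. Written in within-community fractions, the model of \cite{Source} with mobility indices $m_i>0$ is the case
\begin{equation}\label{eq:mob}
C_{ij}=\frac{m_jf_j}{\sum_k m_kf_k},\qquad \beta_i=\beta m_i,\qquad \gamma_i=\gamma .
\end{equation}
All exposures then equal the mobility-weighted share of adopters. As in \cite{Source}, and unlike \cite{MPC,Predictive}, susceptible individuals do not become dissatisfied directly.

\subsection{Opinion dynamics}
Let $W$ be a row-stochastic social interaction matrix and $x^0\in[0,1]^n$ a vector of predispositions. Let $\Lambda,\Xi$ be nonnegative diagonal matrices with $\Lambda+\Xi\le I$. Opinions follow
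\begin{equation}\label{eq:opinion}
x(t+1)=(I-\Lambda-\Xi)(x^0+w(t))+\Lambda Wx(t)+\Xi\theta(t),
\end{equation}
where $\zero\le w(t)\le\one-x^0$ is the opinion control. In \cite{Source}, $x(0)=x^0$; our guarantees allow any $x(0)\in[0,1]^n$. The \emph{uncontrolled model} has $u=w=\zero$.

\subsection{Coupled adoption-opinion model}
\begin{assumption}\label{ass}
The following conditions hold.
\begin{enumerate}
\item[(i)] $\rho(\Lambda W)<1$ and $x^*:=(I-\Lambda W)^{-1}(I-\Lambda-\Xi)x^0>\zero$.
\item[(ii)] For every $i$, $\beta_i,\gamma_i,\delta_i>0$ and $\beta_i+\gamma_i+\delta_i\le 1/4$.
\end{enumerate}
\end{assumption}
Condition (i) holds, for example, if every community gives positive weight to a positive predisposition. The bound in (ii) limits the length of a time step and leaves all ratios between rates free.

The state is $X=(a,d,x)$, and its constraints are preserved by \eqref{eq:adopt} and \eqref{eq:opinion}. Set $K=(I-\Lambda W)^{-1}\Xi\ge0$. When $w=\zero$, iterating \eqref{eq:opinion} gives
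\begin{equation}\label{eq:xb}
x^*+K\underline\theta\le\underline x\le\overline x\le x^*+K\overline\theta .
\end{equation}
An initial state is \emph{seeded} if $\theta(0)>\zero$. In case \eqref{eq:mob} this just means $a(0)\ne\zero$. An equilibrium is a \emph{majority equilibrium} if its exposure satisfies $\theta>\frac12\one$.

\subsection{Retention policy}
We measure the effort at time $t$ by $\sum_i f_iu_i(t)a_i(t)$, the share of the whole population that is protected from dissatisfaction. This differs from the budget $\sum_iu_i$ of \cite{Source}, in which a community is charged regardless of how many adopters it contains.

The \emph{retention policy with coverage} $z\in[0,1)$ is
\begin{equation}\label{eq:policy}
u_i(t)a_i(t)=\min\{a_i(t),z\},\qquad w(t)=\zero .
\end{equation}
Each community thus has places in a support program for a fraction $z$ of its members and fills them with adopters. The effort is at most $z$, and the flow into dissatisfaction is $\delta_i(a_i-z)_+$. Coverage $z=0$ gives the uncontrolled model.

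\begin{proposition}\label{prop}
Under Assumption~\ref{ass}, apply a constant coverage $z\in[0,1)$ from a seeded state. Then $a(t)\ge z\one$ from some time on. From that time, each triple $(s_i,a_i-z,d_i)/(1-z)$ is a probability vector obeying \eqref{eq:adopt} with $u_i=0$ and with the same rates $p_i(t),q_i(t),\delta_i$.
\end{proposition}
\begin{proof}
Assume $z>0$, since otherwise there is nothing to prove. We have $a_i(t+1)\ge\min\{a_i(t),z\}$, so $a(t)\ge za(0)$ and $\theta(t)\ge z\theta(0)$. By \eqref{eq:xb}, $\underline p_i$ and $\underline q_i$ are positive. If $a_i(t)<z$ for all $t$, then $d_i(t)\to0$ and $\sum_tp_i(t)s_i(t)<\infty$. This forces $a_i(t)\to1$, a contradiction. Hence $a_i$ reaches $[z,1]$ and stays there. The last claim follows by substitution.
\end{proof}

\section{Critical mass and stability analysis}\label{sec:main}
A scalar limiting case explains the constant. Take one community with $x=a$, in which dissatisfied individuals become susceptible at once. For $a\ge z$, the increment of adoption is $\beta a^2(1-a)-\delta(a-z)$. Without control, a positive equilibrium exists exactly when $\beta\ge4\delta$. In the least favorable case $\beta=4\delta$, the identity
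\[
4a^2(1-a)-a+\tfrac{2}{27}=4\left(a-\tfrac16\right)^2\left(\tfrac23-a\right)
\]
shows that the trap disappears as $z$ passes $2/27$. This is the familiar fold of cubic autocatalysis \cite{Schlogl}.

The full model cannot be compared directly with this equation. A burst of adoption creates dissatisfied individuals and can cause a later dip, which both networks then propagate. The first result shows that these effects never increase the coverage needed.

\begin{theorem}[Critical mass]\label{th:lift}
Under Assumption~\ref{ass}, apply a constant coverage $z\in[2/27,1)$ from a seeded state. Then, for every equilibrium $(a^\dag,d^\dag,x^\dag)$ of the uncontrolled model,
\[
\liminf_{t\to\infty}a_i(t)>a_i^\dag\qquad\text{for all }i .
\]
\end{theorem}

The equilibrium in Theorem~\ref{th:lift} need not be stable, and the controlled trajectory is not assumed to converge. To withdraw the support we also need a stability theory. Above one half, it requires no further conditions.

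\begin{theorem}[Majority adoption is stable]\label{th:major}
Under Assumption~\ref{ass}, consider the model with any constant coverage $z\in[0,1)$.
\begin{enumerate}
\item[(i)] There is at most one majority equilibrium. If it exists, its adoption vector is entrywise the largest among all equilibria.
\item[(ii)] A majority equilibrium is locally exponentially stable.
\item[(iii)] If a trajectory satisfies $\underline\theta>\frac12\one$, then a majority equilibrium exists and the trajectory converges to it.
\end{enumerate}
\end{theorem}

In case \eqref{eq:mob}, the stability of an equilibrium can therefore be certified from one observable number, its mobility-weighted share of adopters. Combining the two theorems gives a permanent transition from a temporary intervention.

\begin{theorem}[Temporary support]\label{th:ramp}
Let Assumption~\ref{ass} hold, and suppose that the uncontrolled model has a majority equilibrium $X^\dag$. For every seeded initial state there is $N_0$ such that, for every $N\ge N_0$, the policy \eqref{eq:policy} with coverage
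\[
z(t)=\frac{2}{27}\Big(1-\frac tN\Big)_+
\]
yields $X(t)\to X^\dag$.
\end{theorem}

The peak effort is the same for all societies. The duration $N_0$ depends on the parameters and on the initial state.

\section{Comparison with other control strategies}\label{sec:comp}
A planner could instead move resources between communities, use predictive feedback, or add opinion campaigns. None of this lowers the worst-case budget. In the next theorem the controls may depend in any way on time, state and parameters.

\begin{theorem}[Sharpness]\label{th:sharp}
Fix any population shares $f$ and any row-stochastic $W$. Let $C=\one f^T$, which is \eqref{eq:mob} with equal mobilities. There is a family of parameters indexed by $\varepsilon\in(0,1/10]$, each satisfying Assumption~\ref{ass} and having an uncontrolled majority equilibrium, for which the following hold with $x(0)=x^0$.
\begin{enumerate}
\item[(i)] Let $0\le z<2/27$ and let $\varepsilon$ be small enough. If $f^Ta(0)\le1/6$ and $\sum_if_iu_i(t)a_i(t)\le z$ for all $t$, then $f^Ta(t)\le1/6$ for all $t$, whatever the opinion control.
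\item[(ii)] Let $0\le\bar u<1$ and let $\varepsilon$ be small enough. If $f^Ta(0)\le(1-\bar u)/8$ and $u(t)\le\bar u\one$ for all $t$, then $a(t)\to\zero$, whatever the opinion control.
\item[(iii)] The uncontrolled model has an unstable equilibrium whose exposure tends to $\frac12\one$ as $\varepsilon\to0$.
\end{enumerate}
\end{theorem}

Part (i) shows that the budget in Theorems~\ref{th:lift} and~\ref{th:ramp} is optimal among all policies. Part (iii) shows that the level $1/2$ in Theorem~\ref{th:major} cannot be lowered.

Part (ii) with $\bar u=0$ gives a worst-case counterpart of the numerical finding in \cite{Source}: dissatisfaction control has a universal budget, while opinion control has none. Part (ii) also applies to the allocations by size, mobility, in-degree and PageRank used there, whenever they leave every $u_i$ below one. Cutting everyone's dismissal rate by $99\%$ can fail to launch a technology from a small seed, whereas fully retaining $2/27$ of each community succeeds.

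\section{Conclusion}\label{sec:concl}
Under Assumption~\ref{ass} and from seeded states, the worst-case critical mass of the adoption-opinion model is $2/27$. Heterogeneity and network structure never make it larger than in the least favorable homogeneous population. When majority adoption can sustain itself, the support is needed only temporarily.

We have not bounded the duration of the intervention, nor decided whether abrupt withdrawal is always safe. Other open questions are whether the step bound $1/4$ can be removed and how the constant changes when susceptible individuals can become dissatisfied directly.

\appendices

\section{One community with prescribed rates}
In this appendix, $(s,a,d)$ is a probability vector obeying \eqref{eq:adopt} with $u=0$, a constant $\delta>0$, and prescribed sequences $p(t),q(t)\in[0,1]$.

We compare it with the three-state Markov chain having constant \emph{reference rates} $p,q>0$, where $T:=p+q+\delta\le1/4$. The stationary distribution of this chain is
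\[
(s^\circ,a^\circ,d^\circ)=J\Big(\frac1p,\frac1\delta,\frac1q\Big),\qquad J=\frac{pq\delta}{pq+q\delta+p\delta}.
\]
Let $H_S(k),H_A(k),H_D(k)$ be the probabilities that the reference chain is in the adopter state after $k$ steps, starting from each of the three states. Put $\varphi=H_A-H_S$ and $\psi=H_S-H_D$. Then $\varphi(0)=1$, $\psi(0)=0$, and
\begin{equation}\label{eq:imp}
\varphi(k+1)=(1-p-\delta)\varphi(k)-\delta\psi(k),\qquad
\psi(k+1)=(1-q)\psi(k)+p\varphi(k).
\end{equation}
Both sequences decay exponentially, because the chain is irreducible and aperiodic.

Let hats denote deviations from the stationary distribution, and set $E_1(t)=(p(t)-p)s(t)$ and $E_2(t)=(q(t)-q)d(t)$. Variation of constants gives
\begin{equation}\label{eq:voc}
\begin{aligned}
\hat a(t+k)={}&-\varphi(k)\hat s(t)-(\varphi(k)+\psi(k))\hat d(t)\\
&+\sum_{j=0}^{k-1}\big[\varphi(j)E_1(t+k-1-j)+\psi(j)E_2(t+k-1-j)\big].
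\end{aligned}
\end{equation}
Let $\tau\in\{1,2,\dots,\infty\}$ be the first $k$ with $\varphi(k)\le0$. By \eqref{eq:imp}, $\psi(k)\ge0$ for $k\le\tau$. Higher rates therefore help over a horizon of $\tau$ steps. The first lemma controls the effect of the earlier past.

\begin{lemma}\label{lem:over}
If $\tau<\infty$, then $\delta\psi(\tau)-q\varphi(\tau)\le p\delta/(T+q)$.
\end{lemma}
\begin{proof}
Put $\eta=q/T$, $\chi=p\delta/T^2$, and
\[
\kappa=\chi+\eta(1-\eta)=\frac{pq+q\delta+p\delta}{T^2}\le\frac13 .
\]
Define $g=T\psi/p$, $V=\varphi-\eta g$, and $S(k)=T\sum_{j<k}g(j)$. With a prime denoting the next step, \eqref{eq:imp} becomes
\[
g'=g+TV,\qquad V'=V-T(V+\kappa g),\qquad g(0)=0,\quad V(0)=1 .
\]
Hence $V=1-g-\kappa S$. Up to time $\tau$ we have $S\ge0$, so $V\le1-g$. Four successive inductions give the bounds in the right column for $k\le\tau$, each using those before it:
\begin{align*}
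(g-S)'&\le g-S+T(1-2g)\le(1-2T)(g-S)+T, & g-S&\le\tfrac12,\\
(3g-S)'&\le3g-S+T(3-4g)\le(1-2T)(3g-S)+4T, & 3g-S&\le2,\\
g'&\le(1-T(1+3\kappa))g+T(1+2\kappa), & g&\le\tfrac{1+2\kappa}{1+3\kappa},\\
(g-V)'&=(1-2T)(g-V)+T(2+\kappa)g, & g-V&\le\big(1+\tfrac\kappa2\big)\tfrac{1+2\kappa}{1+3\kappa}.
\end{align*}
The second line uses $4g=2(3g-S)-2(g-S)$. Since $\kappa\le1/3$, the last line yields
\begin{equation}\label{eq:B}
B:=g-V\le1-\frac{\kappa(1/2-\kappa)}{1+3\kappa}\le1-\frac{\kappa}{12}.
\end{equation}

Let $Y=\chi g-\eta\varphi=(\delta\psi-q\varphi)/T$. We must show that $(1+\eta)Y(\tau)\le\chi$, and we may assume $Y(\tau)>0$. With $c=\eta(1+\eta)-\chi$, substitution gives
\[
Y'=Y+T\kappa\varphi,\qquad
\varphi'+TY'=(1-T+\kappa T^2)\varphi,\qquad
\chi B=(1+\eta)Y+c\varphi .
\]
If $c\ge T\kappa(1+\eta)$, then $(1+\eta)Y(\tau)\le\chi B(\tau-1)\le\chi$, because $\varphi(\tau-1)>0$.

Otherwise, the second identity gives $-TY(\tau)\le\varphi(\tau)\le0$, and so $c\varphi(\tau)\ge-\kappa T^2(1+\eta)Y(\tau)$. By \eqref{eq:B},
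\[
(1-\kappa T^2)(1+\eta)Y(\tau)\le\chi B(\tau)\le\chi(1-\kappa/12).
\]
The claim follows since $T^2\le1/12$.
\end{proof}

\begin{lemma}[Approximate comparison]\label{lem:comp}
Let $\mu=\dfrac{p\delta}{(T+q)(q+\delta)}$.
\begin{enumerate}
\item[(a)] If $\liminf p(t)\ge p$ and $\liminf q(t)\ge q$, then $\underline a\ge a^\circ-\mu(s^\circ-\underline s)_+$.
\item[(b)] If $\limsup p(t)\le p$ and $\limsup q(t)\le q$, then $\overline a\le a^\circ+\mu(\overline s-s^\circ)_+$.
\end{enumerate}
\end{lemma}
\begin{proof}
We prove (a); reversing all signs proves (b). The lower limits of $E_1$ and $E_2$ are nonnegative. For fixed finite $k\le\tau$, the same is therefore true of the sum in \eqref{eq:voc}. If $\tau=\infty$, letting $t\to\infty$ and then $k\to\infty$ gives $\underline a\ge a^\circ$.

Suppose $\tau<\infty$, and put $D=(s^\circ-\underline s)_+$, so that $\liminf\hat s\ge-D$. From
\[
\hat d(t+1)=(1-q-\delta)\hat d(t)-\delta\hat s(t)-E_2(t)
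\]
we get $\limsup\hat d\le\delta D/(q+\delta)$. Moreover, $\varphi(\tau)\le0$ and
\[
\varphi(\tau)+\psi(\tau)=(1-\delta)\varphi(\tau-1)+(1-q-\delta)\psi(\tau-1)\ge0 .
\]
Taking $k=\tau$ in \eqref{eq:voc} and applying Lemma~\ref{lem:over},
\[
\underline a-a^\circ\ge\varphi(\tau)D-(\varphi(\tau)+\psi(\tau))\frac{\delta D}{q+\delta}
=-\frac{\delta\psi(\tau)-q\varphi(\tau)}{q+\delta}\,D\ge-\mu D .\qedhere
\]
\end{proof}

The next inequality shows that coverage $2/27$ absorbs the error in Lemma~\ref{lem:comp}.

\begin{lemma}\label{lem:alg}
Let $\sigma,\omega>0$, $r\in(0,1]$, and $e=\big[(1+1/\omega)(1+1/\sigma+2/\omega)\big]^{-1}$. Then
\[
2+\frac{25(1-e)}{1+\sigma+\omega}>\frac{27}{1/r+r\sigma+\omega}.
\]
\end{lemma}
\begin{proof}
Suppose first that $\sigma\le1$. Then $1/r+r\sigma\ge1+\sigma$, so it suffices to show $25e<2(\sigma+\omega)$. By the arithmetic-geometric mean inequality,
\[
\frac{\sigma+\omega}{e}=4+\Big(\omega+\frac3\omega\Big)+\Big(\sigma+\frac1\sigma\Big)+\Big(\frac\omega\sigma+\frac{3\sigma}\omega\Big)+\frac{2\sigma}{\omega^2}\ge6+4\sqrt3>\frac{25}2 .
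\]

Now let $\sigma=v^2$ with $v>1$. Since $1/r+r\sigma\ge2v$, it suffices to show
\[
25e<2(v^2+\omega)-\frac{27(v-1)^2}{2v+\omega}.
\]
Put $P=4v^3-27(v-1)^2=(v-3)^2(4v-3)\ge0$. After clearing denominators, the claim is $Q>0$, where
\[
Q=(1+\omega)\big((v^2+1)\omega+2v^2\big)\big(2\omega^2+(2v^2+4v)\omega+P\big)-25v^2\omega^2(2v+\omega).
\]
Expansion gives
\[
Q=(\omega-2)^2\big(2(v^2+1)\omega^2+\tfrac12v^2P\big)+\omega\,(A_2\omega^2-A_1\omega+A_0),
\]
with
\begin{align*}
A_2&=2v^4+4v^3-9v^2+4v+10,\\
A_1&=-2v^5+\tfrac{15}2v^4+7v^3+\tfrac{85}2v^2-58v+35,\\
A_0&=20v^5-131v^4+282v^3-162v^2+54v-27 .
\end{align*}
It is enough to find bounds $A_2\ge L_2>0$, $A_0\ge L_0$ and $A_1\le U_1$ with $4L_2L_0>U_1^2$.

For $v=1+y$ with $0\le y\le1$, we have
\begin{align*}
A_2&=L_2, & L_2&=11+6y+15y^2+12y^3+2y^4,\\
A_0&=L_0+y^2(1-y)(53+11y-20y^2), & L_0&=36+152y+45y^2,\\
A_1&=U_1-\tfrac12y^2(1-y)(25-9y-4y^2), & U_1&=32+68y+101y^2,
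\end{align*}
and
\[
4L_2L_0-U_1^2=560+3200y-3300y^2-1808y^3+83y^4+3376y^5+360y^6 .
\]
This is at least $8$, because $3300y^2\le3200y+100$ and $1808y^3\le452y+1808y^5\le452+1808y^5$.

For $v=2+y$ with $y\ge0$, we have
\begin{align*}
A_2&=L_2+2y^4, & L_2&=46+80y+63y^2+20y^3,\\
A_0&=L_0+69y^4+20y^5, & L_0&=233+198y-14y^2+34y^3,\\
A_1&=U_1-\tfrac12(y^2+26y^3+25y^4+4y^5), & U_1&=201+276y+105y^2,
\end{align*}
and
\[
4L_2L_0-U_1^2=2471+40y+1114y^2+12352y^3+12167y^4+7448y^5+2720y^6>0.\qedhere
\]
\end{proof}

\begin{lemma}[Oscillation bound]\label{lem:osc}
Let $R\ge1$ and $p^+,q^+>0$ with $p^++q^++\delta\le1/4$. Suppose that all limit points of $q(t)$ lie in $[q^+/R,\,q^+]$, and that all limit points of $p(t)/q(t)$ lie in $[p^+/(Rq^+),\,p^+/q^+]$. Then $\osc a\le(R-1)/2$.
\end{lemma}
\begin{proof}
For any reference rates, put $\nu=q/(p+q)$. The arithmetic-harmonic mean inequality gives $ps^\circ=J\le T/9$. Therefore
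\begin{equation}\label{eq:mu}
\mu\le\frac pT\,\frac{\delta}{q+\delta}\le\frac{d^\circ}{9s^\circ(a^\circ+d^\circ)},\qquad
\mu\nu\le\frac JT\le\frac19 .
\end{equation}
Set $p^-=p^+/R^2$ and $q^-=q^+/R$, and use superscripts $\pm$ for quantities associated with the reference rates $(p^\pm,q^\pm)$. Let $(s_0,a_0,d_0)$ be the stationary distribution for $(p^+/R,q^+/R)$, and put $\epsilon=R-1$. Then
\[
(s^-,a^-,d^-)=\frac{(Rs_0,a_0,d_0)}{1+\epsilon s_0},\qquad
(s^+,a^+,d^+)=\frac{(s_0,Ra_0,d_0)}{1+\epsilon a_0}.
\]
It follows that
\begin{align*}
L:=s^--s^+&=\frac{\epsilon s_0(Ra_0+a_0+d_0)}{(1+\epsilon s_0)(1+\epsilon a_0)}\ge0,\\
a^+-a^-&=\frac{\epsilon a_0(1-a_0)}{1+\epsilon a_0}+\frac{\epsilon a_0s_0}{1+\epsilon s_0}\le\epsilon a_0(2-2a_0-d_0).
\end{align*}

Let $\Delta^-=(a^--\underline a)_+$ and $\Delta^+=(\overline a-a^+)_+$. The recursion
\[
s(t+1)=(1-p(t)-q(t))s(t)+(p(t)+q(t))\frac{1-a(t)}{1+p(t)/q(t)}
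\]
is eventually a convex combination whose second weight is bounded away from zero. Since $s^\pm=\nu^\pm(1-a^\pm)$, it gives $\underline s\ge s^+-\nu^+\Delta^+$ and $\overline s\le s^-+\nu^-\Delta^-$. Lemma~\ref{lem:comp} then yields
\[
\Delta^-\le\mu^-(L+\nu^+\Delta^+),\qquad \Delta^+\le\mu^+(L+\nu^-\Delta^-).
\]
Substituting each inequality into the other and using \eqref{eq:mu}, we get $\Delta^\pm\le\frac{10}9\mu^\pm L+\frac1{81}\Delta^\pm$, that is, $\Delta^\pm\le\frac98\mu^\pm L$.

Now $L/s^-\le\epsilon(2a_0+d_0)$ and $L/s^+\le\epsilon(Ra_0+a_0+d_0)$. Hence, by \eqref{eq:mu},
\[
\Delta^-\le\frac{\epsilon d_0}8\Big(1+\frac{a_0}{a_0+d_0}\Big),\qquad
\Delta^+\le\frac{\epsilon d_0}8\Big(1+\frac{a_0}{Ra_0+d_0}\Big).
\]
Both bounds are at most $\epsilon d_0(2-d_0)/8$, since $a_0+d_0\le1$. Consequently,
\begin{align*}
\osc a&\le a^+-a^-+\Delta^++\Delta^-\le\epsilon\Big[a_0(2-2a_0-d_0)+\frac{d_0(2-d_0)}4\Big]\\
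&=\epsilon\Big[\frac12-2\Big(a_0-\frac12+\frac{d_0}4\Big)^2-\frac{d_0^2}8\Big]\le\frac\epsilon2 .\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:gain}
If $T<1/4$, then $G:=J\sum_{j\ge0}\big(|\varphi(j)|+|\varphi(j)+\psi(j)|\big)\le1/2$.
\end{lemma}
\begin{proof}
Choose a sequence $(y_1(t),y_2(t))\in\{-1,1\}^2$ that contains every finite pattern infinitely often. Start from the stationary distribution and use the rates
\[
q(t)=q(1+\epsilon y_2(t)),\qquad p(t)=p(1+\epsilon y_1(t))(1+\epsilon y_2(t)).
\]
The reference chain is exponentially stable, so all deviations are $O(\epsilon)$ uniformly in $t$. By \eqref{eq:voc}, again uniformly in $t$,
\[
\hat a(t)=\epsilon J\sum_{j<t}\big[\varphi(j)y_1(t-1-j)+(\varphi(j)+\psi(j))y_2(t-1-j)\big]+O(\epsilon^2).
\]
Thus $\osc a=2\epsilon G+O(\epsilon^2)$. For small $\epsilon>0$, Lemma~\ref{lem:osc} applies with $R=(1+\epsilon)/(1-\epsilon)$ and gives $\osc a\le\epsilon/(1-\epsilon)$. Divide by $\epsilon$ and let $\epsilon\to0$.
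\end{proof}

\section{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{th:lift}]
By Proposition~\ref{prop}, $\underline a\ge z\one$. This settles the communities with $a_i^\dag=0$. Let $r$ be the largest number in $(0,1]$ with $\underline a\ge ra^\dag$. Then $\underline\theta\ge r\theta^\dag$, where $\theta^\dag=Ca^\dag$, and \eqref{eq:xb} gives
\[
\underline x\ge x^*+rK\theta^\dag\ge rx^\dag .
\]

Fix $i$ with $a_i^\dag>0$. Its equilibrium rates $p_i^\dag,q_i^\dag$ are positive, since $p_i^\dag s_i^\dag=q_i^\dag d_i^\dag=\delta_ia_i^\dag$. Take the reference rates $p=r^2p_i^\dag$ and $q=rq_i^\dag$. They satisfy $\underline p_i\ge p$, $\underline q_i\ge q$ and $p+q+\delta_i\le1/4$. With $\sigma=\delta_i/p$, $\omega=\delta_i/q$ and $e$ as in Lemma~\ref{lem:alg}, we have
\[
a^\circ=\frac1{1+\sigma+\omega},\qquad \mu s^\circ=ea^\circ,\qquad
ra_i^\dag=\frac{r}{1+r^2\sigma+r\omega}=\frac1{1/r+r\sigma+\omega}.
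\]
Put $b_i=(a_i-z)/(1-z)\le1$. Proposition~\ref{prop} and Lemma~\ref{lem:comp}(a) give $\underline b_i\ge(1-e)a^\circ$. Since $z\ge2/27$, Lemma~\ref{lem:alg} implies
\[
\underline a_i=z+(1-z)\underline b_i\ge\frac2{27}+\frac{25}{27}\,\frac{1-e}{1+\sigma+\omega}>ra_i^\dag .
\]
Hence $\underline a>ra^\dag$ in every entry. Maximality of $r$ forces $r=1$, which proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:major}]
For $\theta\ge\zero$, write $x=x^*+K\theta$ and define
\[
h_i(\theta)=\frac{x_i}{x_i+\delta_i/\gamma_i+\delta_i/(\beta_i\theta_i)},
\]
with $h_i(\theta)=0$ when $\theta_i=0$. The map $h$ is continuous and nondecreasing. At an equilibrium with $\theta_i>0$, flow balance gives $a_i=z+(1-z)h_i(\theta)>z$ and determines $d_i$. If $\theta_i=0$, it gives $a_i\le z$.

(i) Let $\theta$ be the exposure of a majority equilibrium and $\tilde\theta$ that of any equilibrium. Suppose that $R=\max_i\tilde\theta_i/\theta_i>1$. Replacing $\theta$ by $R\theta$ multiplies the odds $h_j/(1-h_j)$ by at most $R^2$. The logistic function has slope at most $1/4$, so for every $j$,
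\[
\tilde a_j-a_j\le h_j(R\theta)-h_j(\theta)\le\tfrac12\log R\le\tfrac12(R-1).
\]
At an index $i$ attaining $R$, multiplication by $C$ gives $(R-1)\theta_i\le(R-1)/2$. This contradicts $\theta_i>1/2$. Hence $\tilde\theta\le\theta$ and $\tilde a\le a$. Uniqueness follows by symmetry.

(ii) At a majority equilibrium $z\one<a<\one$. The closed-loop map is therefore polynomial nearby, and $p_i+q_i+\delta_i<1/4$ for all $i$. Suppose that its Jacobian has an eigenvector $(\hat a,\hat d,\hat x)$ with eigenvalue $\zeta$, where $|\zeta|\ge1$. Put $\hat\theta=C\hat a$ and $M=\max_i|\hat\theta_i|/\theta_i$. The Neumann series gives
\[
|\hat x|=\big|(\zeta I-\Lambda W)^{-1}\Xi\hat\theta\big|\le K|\hat\theta|\le Mx .
\]
Use the equilibrium rates of community $i$ as its reference rates. The linearization of \eqref{eq:voc}, with $k\to\infty$, yields
\[
\hat a_i=(1-z)J_i\sum_{j\ge0}\zeta^{-1-j}\Big[\varphi_i(j)\frac{\hat\theta_i}{\theta_i}+(\varphi_i(j)+\psi_i(j))\frac{\hat x_i}{x_i}\Big].
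\]
By Lemma~\ref{lem:gain}, $|\hat a_i|\le M/2$ for all $i$, and hence $|\hat\theta_i|\le M/2$. As $\theta>\frac12\one$, this forces $M=0$, so $\hat a=\hat x=\zero$. Finally, $\zeta\hat d_i=(1-q_i)\hat d_i$ gives $\hat d=\zero$, a contradiction. The Jacobian therefore has spectral radius below one.

(iii) The trajectory is seeded from some time on, so Proposition~\ref{prop} applies. Let $R=\max_i\overline\theta_i/\underline\theta_i$. By \eqref{eq:xb}, $\overline x\le R\underline x$. Since $p_j(t)/q_j(t)=\beta_j\theta_j(t)/\gamma_j$, Lemma~\ref{lem:osc} applies to each community with $q^+=\gamma_j\overline x_j$ and $p^+=\beta_j\overline x_j\overline\theta_j$. It gives $\osc a_j\le(R-1)/2$. At an index $i$ attaining $R$,
\[
(R-1)\underline\theta_i=\osc\theta_i\le\sum_jC_{ij}\osc a_j\le\tfrac12(R-1).
\]
Thus $R=1$, and $a(t)$ and $x(t)$ converge. The limits of the $q_i(t)$ are positive, so $d(t)$ converges as well. The limit is a majority equilibrium.
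\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ramp}]
Let $z_0=2/27$, and let $F_z$ be the closed-loop map with coverage $z\in[0,z_0]$. It is Lipschitz jointly in $z$ and the state.

The map $\theta\mapsto z\one+(1-z)Ch(\theta)$ is nondecreasing and bounded by $\one$. Its value at $\theta^\dag=Ch(\theta^\dag)$ is at least $\theta^\dag$. Its iterates from $\theta^\dag$ therefore increase to a fixed point. This gives an equilibrium $X_z$ of $F_z$ with exposure at least $\theta^\dag>\frac12\one$. By Theorem~\ref{th:major}(i), it is the only majority equilibrium of $F_z$, and $X_0=X^\dag$. Every limit point of $X_z$ as $z\to z'$ is a majority equilibrium of $F_{z'}$. Hence $z\mapsto X_z$ is continuous.

Near the compact curve $\{(z,X_z)\}$, the map $F$ is polynomial. Its Jacobians along the curve form a compact set of matrices with spectral radii below one, by the proof of Theorem~\ref{th:major}(ii). Their powers thus tend to zero uniformly. Consequently there are an integer $k$ and a radius $r>0$, independent of $z$, such that
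\begin{equation}\label{eq:contr}
\|F_z^k(X)-X_z\|\le\tfrac12\|X-X_z\|\qquad\text{whenever }\|X-X_z\|\le r .
\end{equation}

Under constant coverage $z_0$, Theorem~\ref{th:lift} gives $\underline\theta\ge\theta^\dag$. By Theorem~\ref{th:major}(iii), the state is within $r/2$ of $X_{z_0}$ at some time $t_0$. For large $N$, continuity shows that the trajectory with decreasing coverage satisfies $\|X(t_0)-X_{z(t_0)}\|\le r$.

The coverage changes by at most $kz_0/N$ in $k$ steps. If $\|X(t)-X_{z(t)}\|\le r$, then \eqref{eq:contr} and uniform continuity give
\[
\|X(t+k)-X_{z(t+k)}\|\le r/2+o(1)
\]
as $N\to\infty$, uniformly in $t$. For large $N$, the distance is therefore at most $r$ at all times $t_0+jk$. After time $N$ the coverage is zero, and \eqref{eq:contr} gives convergence to $X^\dag$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
Fix any $\lambda\in[0,1)$, and give all communities the parameters
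\[
\beta=\frac{\varepsilon}{2(1-4\varepsilon)},\quad \gamma=\frac18,\quad \delta=\frac\varepsilon8,\quad
\Lambda=\lambda I,\quad \Xi=(1-\varepsilon)(1-\lambda)I,\quad x^0=\varepsilon\one .
\]
Assumption~\ref{ass} holds, with $x^*=\varepsilon^2\one$, $K\one=(1-\varepsilon)\one$ and $\beta/\delta=4/(1-4\varepsilon)$. All exposures equal $\vartheta=f^Ta$. Write $h(\vartheta)$ for the common value of $h_i(\vartheta\one)$. For $\vartheta>0$, the difference $h(\vartheta)-\vartheta$ is a positive multiple of
\[
-(1-\varepsilon)\vartheta^2+(1-2\varepsilon-\varepsilon^2)\vartheta-\big(\tfrac14-\varepsilon-\varepsilon^2\big).
\]
This quadratic is negative at $0$ and $1$ and positive at $1/2$. It has two simple roots $\vartheta_1<1/2<\vartheta_2$ in $(0,1)$, both tending to $1/2$ as $\varepsilon\to0$. The root $\vartheta_2$ gives a majority equilibrium.

Suppose that $\vartheta(t)\le\ell$ and $x(t)\le(\ell+\varepsilon)\one$ for some $\ell>0$. The second condition holds at $t=0$. For any controls, \eqref{eq:opinion} gives $x(t+1)\le(\ell+\varepsilon)\one$, and \eqref{eq:adopt} gives
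\begin{equation}\label{eq:agg}
\vartheta(t+1)\le(1-\delta)\vartheta(t)+\beta(\ell+\varepsilon)\vartheta(t)(1-\vartheta(t))+\delta\sum_if_iu_i(t)a_i(t).
\end{equation}

(i) Take $\ell=1/6$ and bound the last sum by $z$. The right side of \eqref{eq:agg} is then increasing in $\vartheta(t)\in[0,1/6]$, so
\[
\vartheta(t+1)\le\frac16+\delta\Big[\frac5{54}\,\frac{1+6\varepsilon}{1-4\varepsilon}-\frac16+z\Big].
\]
The bracket tends to $z-2/27<0$ as $\varepsilon\to0$. For small $\varepsilon$, the claim follows by induction.

(ii) Take $\ell=(1-\bar u)/8$ and bound the last sum by $\bar u\vartheta(t)$. Then
\[
\vartheta(t+1)\le\Big[1+\delta\Big(\frac{4(\ell+\varepsilon)}{1-4\varepsilon}-8\ell\Big)\Big]\vartheta(t).
\]
For small $\varepsilon$ the factor is below one, so $\vartheta(t)\to0$ by induction.

(iii) Restrict the uncontrolled model to the invariant set on which all communities agree, and linearize at the equilibrium with exposure $\vartheta_1$. Open the loop at $\vartheta$. The transfer function $\mathcal G(\zeta)$ from exposure to adoption is real and continuous on $[1,\infty)$, because the opinion and compartment blocks are stable. It tends to zero at infinity. Since $\vartheta_1$ is the smaller simple root, $\mathcal G(1)=h'(\vartheta_1)>1$. Hence $\mathcal G(\zeta)=1$ for some $\zeta>1$. This $\zeta$ is an eigenvalue of the Jacobian, so the equilibrium is unstable.
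\end{proof}

\end{document}
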